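# ON THE SPEED OF APPROACH OF POSTERIOR DISTRIBUTIONS TO NORMALITY

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Consider $n$ independent observations from a member of a dominated family $\{p_t;\ t\in\Theta\}$, where $\Theta\subset R^k$ carries a prior density. Le Cam [1] bounds the posterior probability of sets lying away from the true value. In his closing lines he turns to the error in the Bernstein–von Mises theorem. He suggests that two things govern it: the mean remainder in the first order expansion of $\sqrt{p_t}$, and the speed of the central limit theorem for the score.

For smooth likelihoods the error is well understood. Hipp and Michel [2] obtained the order $n^{-1/2}$, and Spokoiny [3] gave finite sample bounds. Katsevich [4] found the leading term for log posteriors with four derivatives, and from it lower bounds. The present paper gives a lower bound which requires no derivatives and holds for each individual family. It also determines how slow the convergence can be under conditions like Le Cam's.

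Let $d_n(\theta)$ be the root mean square Hellinger distance from the posterior to the best normal law with nonrandom covariance. The results are local. They assume a positive Lipschitz prior density, continuity of $\sqrt{p_t}$ in quadratic mean, and uniformly consistent tests.

1. Suppose the Hellinger and Euclidean distances are comparable. Then the quadratic mean of $d_n(\theta)$ over $\theta$ is bounded above *and below*, up to a term $n^{-1/2}$, by a second difference of $\sqrt{p_t}$. In this averaged sense, a form of Le Cam's first quantity determines the rate by itself.
2. Suppose $\sqrt{p_t}$ is Lipschitz and nondegenerate. Then $\sum d_n(\theta)^2/n<\infty$ for almost every $\theta$. Thus the error is $o((\log n)^{-1/2})$ for most $n$, although nothing is assumed about the remainder.
3. For an arbitrary location family, the series, integrated over $\theta$, converges *if and only if* the Fisher information is finite.
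4. The second statement cannot be improved, even for the $L_1$ distance to the class of all normal laws. Every decreasing sequence $r_n$ with $\sum r_n^2/n<\infty$ is, up to a constant, a lower bound for some regular family throughout an interval. At a single point the convergence can be arbitrarily slow.

The lower bounds in 1 and 3 concern the Hellinger distance. We do not determine the $L_1$ rate of each individual family.

Statements 2 and 3 parallel the series criteria for finite variance in the central limit theorem, due to Friedman, Katz and Koopmans [5] and Egorov [6]. The description of Sobolev spaces by second differences, on which they draw, is classical [7].

Section II contains two lemmas on square roots of densities. Section III proves a lower and an upper inequality for $d_n$. Section IV deduces statements 1 to 3, and Section V constructs the examples.

**II. Second differences of root densities.** The letters $K$ and $c$, when used as constants, are positive and may change from line to line. For nonnegative numbers put

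$$T(a,b,c)=\Big(\frac{ac-b^2}{a+b+c}\Big)^2,\qquad Q(a,b)=\frac{(b-a)^4}{(a+b)^2},$$

with $0/0=0$. The first lemma is a discrete analogue of inequalities of Lions and Villani [8] and of Jüngel and Matthes [9].

**Lemma 1.** *Let $(y_j)$ be a nonnegative sequence on the integers, with finite support, and let $\delta_j=y_{j+1}-2y_j+y_{j-1}$. Then, with an absolute constant $K$,*

$$\sum\delta_j^2\le K\sum T(y_{j-1},y_j,y_{j+1}),\qquad \sum Q(y_j,y_{j+1})\le K\sum\delta_j^2 .$$

*Proof.* Write $T_j$ and $Q_j$ for the summands. Put $v_j=y_{j+1}-y_j$, $s_j=y_{j+1}+y_j$ and $\tau_j=v_j/s_j$. Summation by parts gives

$$\sum Q_j=\sum(y_{j+1}^2-y_j^2)\tau_j^3=\sum y_j^2(\tau_{j-1}^3-\tau_j^3).$$

With $(a,b,c)=(y_{j-1},y_j,y_{j+1})$ one has

$$b|\tau_j-\tau_{j-1}|=\frac{2b|ac-b^2|}{(a+b)(b+c)}\le 2T_j^{1/2},\qquad b(\tau_j^2+\tau_{j-1}^2)\le Q_j^{1/2}+Q_{j-1}^{1/2}.$$

Hence $\sum Q_j\le3\sum T_j^{1/2}(Q_j^{1/2}+Q_{j-1}^{1/2})$, and so $\sum Q_j\le36\sum T_j$. The identity

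$$(a-2b+c)(a+2b+c)=4(ac-b^2)+(a-c)^2$$

shows that $|\delta_j|\le4T_j^{1/2}+2Q_j^{1/2}+2Q_{j-1}^{1/2}$. The first inequality follows.

For the second, put $\Phi_j=v_j^3/s_j$. It suffices to prove

$$Q_j/8\le\Phi_{j-1}-\Phi_j+K\delta_j^2$$

and sum over $j$. If $|\delta_j|\ge|v_j|/4$, then $Q_j$, $|\Phi_j|$ and $|\Phi_{j-1}|$ are all at most $K\delta_j^2$. Otherwise $v_{j-1}/v_j\in[3/4,5/4]$. Since $s_j-s_{j-1}=v_j+v_{j-1}$ and $|v_i|\le s_i$, we also have $s_{j-1}/s_j\in[1/4,4]$. Therefore

$$\Phi_{j-1}-\Phi_j=\frac{v_j^3(v_j+v_{j-1})}{s_js_{j-1}}+\frac{v_{j-1}^3-v_j^3}{s_{j-1}}\ge\frac{Q_j}4-19|\delta_j|Q_j^{1/2}\ge\frac{Q_j}8-K\delta_j^2.\qquad∎$$

Let $dx$ be a $\sigma$-finite measure and $\|\cdot\|$ the norm of $L_2(dx)$. For a map $t\mapsto y_t$ from $R^k$ to $L_2(dx)$ write

$$\Delta_zy_t=y_{t+z}-2y_t+y_{t-z},\qquad\|y\|_*^2=\int\|y_t\|^2dt .$$

**Corollary.** *If $y_t(x)\ge0$ is jointly measurable and vanishes for large $|t|$, then*

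$$\|\Delta_zy\|_*^2\le K\iint T(y_{t-z},y_t,y_{t+z})\,dx\,dt,\tag{1}$$

$$\iint Q(y_t,y_{t+z})\,dx\,dt\le K\|\Delta_zy\|_*^2.\tag{2}$$

To see this, apply Lemma 1 to $y_{t+jz}(x)$ and integrate over $x$ and over the slab $0\le t\cdot z<|z|^2$.

The next lemma passes from $n$ observations back to one.

**Lemma 2.** *Let $n\ge4$. Let $a,b,c$ be nonnegative unit vectors of $L_2(dx)$ with $n\|a-b\|^2\le1$ and $n\|c-b\|^2\le1$. Let $A,B,C$ be their $n$-fold tensor powers. There is an absolute constant $K$ such that, for every number $\kappa$,*

$$n\int T(a,b,c)\le K\int\Big(\frac{AC-\kappa B^2}{A+B+C}\Big)^2+\frac Kn .$$

*Proof.* Call the two integrals $\tau^2$ and $E^2$. We may suppose $\tau>2/n$. Put

$$w=a+b+c,\qquad g=(ac-b^2)/w^2,\qquad\zeta=g-\int gb^2 .$$

Then $\zeta$ is bounded, $|\int gb^2|\le\tau$ and $\|\zeta w\|\le4\tau$. Since $1-2/n\le\int ac\le1$,

$$\int\zeta ac=\int\zeta(ac-b^2)\ge\tau^2-2\tau/n .$$

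Let $\Psi=\sum_i\zeta(x_i)$. Then $\int\Psi B^2=0$, so that $\kappa$ drops out:

$$\int\Psi(AC-\kappa B^2)=n\Big(\int ac\Big)^{n-1}\int\zeta ac\ge\frac n{16}(\tau^2-2\tau/n).$$

On the other hand $|\int\zeta a^2|=|\int\zeta(a^2-b^2)|\le4\tau/\sqrt n$. Hence

$$\|\Psi A\|^2=n\int\zeta^2a^2+n(n-1)\Big(\int\zeta a^2\Big)^2\le32n\tau^2,$$

and likewise for $B$ and $C$. By Schwarz's inequality $\int\Psi(AC-\kappa B^2)\le3\sqrt{32n}\,\tau E$. Thus $\sqrt n\,\tau\le KE+2/\sqrt n$. ∎

**III. Two inequalities on the distance to normality.** Let $\Theta$ be a Borel subset of $R^k$ and let the densities $p_t(x)$ be jointly measurable. Put $\xi_t=\sqrt{p_t}$, $\Xi_t=\xi_t^{\otimes n}$ and $h(s,t)=\|\xi_s-\xi_t\|$. Write $P_t$ and $E_t$ for probability and expectation under $t$.

If $\pi$ is the prior density, the sample has marginal density $m=\int\Xi_t^2\pi(t)dt$. The posterior $F_x$ has density $\pi(t)\Xi_t^2(x)/m(x)$, and is arbitrary where $m=0$. For probability measures let $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, so that $H^2\le\|F-G\|_1\le2H$. Define

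$$d_n(\theta)^2=\inf_\Sigma\ E_\theta\ \inf_{\alpha\in R^k}H^2\big(F_x,N(\alpha,\Sigma)\big),\qquad D_n(U)^2=\int_Ud_n(\theta)^2d\theta .$$

The positive definite matrix $\Sigma$ may thus depend on $n$ and $\theta$, but not on the sample. Both infima can be restricted to countable sets, so near minimizers can be chosen measurably.

Fix an open ball $W\subset\Theta$. The letters $U,V$ denote open balls, and $U\Subset V$ means $\bar U\subset V$. The following two conditions are assumed throughout Sections III and IV.

(B1) *On $W$, the density $\pi$ is Lipschitz and bounded away from zero, and $t\mapsto\xi_t$ is continuous.*

(B2) *Each $\theta\in W$ admits a uniformly consistent test against the complement of each of its neighborhoods.*

These imply that for $U\Subset V\Subset W$ there are tests $\varphi_n$ with

$$\sup_{t\in U}E_t\varphi_n+\sup_{t\notin V}E_t(1-\varphi_n)\le Ke^{-cn}.\tag{3}$$

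Indeed, a test of $\theta\in\bar U$ against $V^c$ with errors at most $1/8$ has errors at most $1/4$ for a whole neighborhood of $\theta$. A majority vote over blocks makes the errors exponentially small. Cover $\bar U$ by finitely many such neighborhoods and take the minimum of the tests.

By a *cutoff in $V$* we mean the square of a smooth function with values in $[0,1]$ and compact support in $V$. Let

$$\rho(z)=|z|+\sup\{h(t,t+z);\ t,\,t+z\in W\}.$$

**Proposition 1.** *Let $V\Subset W$, let $\chi$ be a cutoff in $V$, and put $y_t=\chi(t)\xi_t$. For all large $n$ and all $z$ with $n\rho(z)^2\le1$,*

$$n\|\Delta_zy\|_*^2\le K\big[D_n(V)^2+1/n\big].$$

*Proof.* Put $\delta^2=D_n(V)^2+1/n$. Take balls with $\operatorname{supp}\chi\subset U\Subset U'\Subset V$. Since $|z|\le n^{-1/2}$, we may assume that $\operatorname{supp}\chi\pm z\subset U$ and $U\pm z\subset U'$.

For $t\in V$ choose normal laws $G_{x,t}$, with covariance not depending on $x$, such that $E_tH^2(F_x,G_{x,t})\le d_n(t)^2+1/n$. Then

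$$\int m(x)\int_VH^2(F_x,G_{x,t})\,F_x(dt)\,dx\le K\delta^2.\tag{4}$$

Choose also a normal law $G_x$, with density $g_x$, which minimizes $H^2(F_x,G)$ to within $1/n$ among all normal laws. Let $\Omega=\{x;\ m(x)>0,\ F_x(V)\ge1/2\}$. By (4),

$$\int_\Omega m(x)H^2(F_x,G_x)\,dx\le K\delta^2.\tag{5}$$

The test (3), taken for $U'$ and $V$, gives

$$\int_{U'}P_t(\Omega^c)\pi(t)dt\le\int_{U'}E_t\varphi_n\,\pi(t)dt+2\int_{V^c}E_t(1-\varphi_n)\,\pi(t)dt\le Ke^{-cn}.\tag{6}$$

A normal law $G$ with density $g$ and covariance $\Sigma$ satisfies

$$\sqrt{g(t-z)g(t+z)}=\kappa(G)g(t),\qquad\kappa(G)=\exp(-z'\Sigma^{-1}z/2).$$

Integrating in $t$ expresses $\kappa(G)$ as an affinity. It follows that $|\kappa(G)-\kappa(G')|\le2H(G,G')$.

Put $\Gamma_t(x)=[m(x)g_x(t)/\pi(t)]^{1/2}$ and $w_t=\pi(t)[\pi(t-z)\pi(t+z)]^{-1/2}$. For $t\in U$ we have $w_t\le K$ and

$$\Gamma_{t-z}\Gamma_{t+z}=w_t\kappa(G_x)\Gamma_t^2.\tag{7}$$

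The number $\kappa_t=w_t\kappa(G_{x,t})$ does not depend on $x$.

Let $L=\sum\Xi_{t+iz}$ and $M=\sum|\Xi_{t+iz}-\Gamma_{t+iz}|$, the sums being over $i=-1,0,1$. By (7),

$$|\Xi_{t-z}\Xi_{t+z}-w_t\kappa(G_x)\Xi_t^2|\le K\min\{L^2,\ M(L+M)\}\le KLM .$$

Consequently

$$L^{-1}|\Xi_{t-z}\Xi_{t+z}-\kappa_t\Xi_t^2|\le KM+K\,\Xi_t\,H(G_x,G_{x,t}).$$

By (4) and (5), the square of the right side has integral at most $K\delta^2$ over $U\times\Omega$. On $U\times\Omega^c$ bound the left side by $KL$ and use (6). Lemma 2 now yields

$$n\int_U\int T(\xi_{t-z},\xi_t,\xi_{t+z})\,dx\,dt\le K\delta^2.\tag{8}$$

It remains to insert the cutoff. Write $\chi_0=\chi(t)$ and $\chi_\pm=\chi(t\pm z)$. We claim that

$$T(\chi_-a,\chi_0b,\chi_+c)^{1/2}\le KT(a,b,c)^{1/2}+K|z|^2(a+b+c).\tag{9}$$

Fix a large constant $K_0$ and recall that $\sqrt\chi$ is Lipschitz. If $\chi_0\le K_0|z|^2$, all three values of $\chi$ are at most $K|z|^2$, and (9) is clear. Otherwise $\chi_\pm/\chi_0\in[1/2,2]$ and $|\chi_\pm-\chi_0|\le K|z|\sqrt{\chi_0}$. Since $|\Delta_z\chi|\le K|z|^2$, this gives $|\chi_-\chi_+-\chi_0^2|\le K|z|^2\chi_0$, and (9) follows again.

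Combine (1), (8) and (9), noting that $n|z|^4\le1/n$. ∎

For the opposite inequality we need a Lipschitz condition. It is implied locally by assumption (A3) of [1].

(B3) *There is a $\sigma$ such that $h(s,t)\le\sigma|s-t|$ on $W$.*

For the rest of this section assume (B3), fix $U\Subset V\Subset W$, and put $\epsilon=n^{-1/2}$. Take $n$ so large that $\epsilon\log n$ is less than the distance from $U$ to $V^c$. Let $\theta\in U$ be such that

$$\gamma(\theta)=\inf_{t\in V,\ t\neq\theta}h(t,\theta)/|t-\theta|>0 .$$

The constants below depend on $\theta$ only through a lower bound for $\gamma(\theta)$.

The next lemma is of a known type (Le Cam [10], Birgé [11]). We include the argument because the uniformity is needed. It uses the fact that two Hellinger balls at distance $\delta$ can be tested with both errors at most $\exp(-n\delta^2/2)$ ([12], Section 16.4).

**Lemma 3.** *For $1\le R\le\log n$ and $C=\{t;\ |t-\theta|>R\epsilon\}$ one has $E_\theta F_x(C)\le Ke^{-cR^2}$.*

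*Proof.* Consider a shell $\{t\in V;\ s<|t-\theta|\le2s\}$. It is covered by a bounded number of Hellinger balls of radius $\gamma(\theta)s/2$ centered in the shell. Take the maximum of the tests of $\theta$ against these balls, for $s=2^jR\epsilon$, $j\ge0$, and of the test (3). The resulting test $\varphi$ satisfies

$$E_\theta\varphi\le Ke^{-cR^2},\qquad\int_CE_t(1-\varphi)\pi(t)dt\le K\epsilon^ke^{-cR^2}.$$

For $\delta\le1$ let $\bar P$ be the prior average of $P_t$ over $|t-\theta|\le\delta\epsilon$. Then $\|\bar P-P_\theta\|_1\le K\delta$, and the density of $\bar P$ is at most $K(\delta\epsilon)^{-k}m$. Hence $E_\theta F_x(C)\le K\delta+K\delta^{-k}e^{-cR^2}$. Choose $\delta=e^{-cR^2/(k+1)}$. ∎

Let $e_1,\dots,e_k$ be the coordinate vectors. Put $v_i=\xi_{\theta+\epsilon e_i}-\xi_\theta$ and

$$r(u)=\sqrt n\,\Big\|\xi_{\theta+\epsilon u}-\xi_\theta-\sum u_iv_i\Big\|,$$

$$b_n(\theta)^2=\frac1n+\int_{|u|\le\log n}r(u)^2e^{-|u|}du+n\sum_i\int Q(\xi_\theta,\xi_{\theta+\epsilon e_i})\,dx .$$

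The middle term is a mean remainder. The last controls a Liapounov ratio for a discretized score. They play the parts of Le Cam's two quantities.

**Proposition 2.** *Under these conditions, $d_n(\theta)\le Kb_n(\theta)$.*

*Proof.* Write $b=b_n(\theta)$. Since $d_n\le\sqrt2$, we may suppose $b$ smaller than any prescribed constant, and then $n$ is large. Put $R=M\sqrt{\log(1/b)}$, where $M$ will be fixed at the end. For small $b$ we have $1\le R\le\log n-1$.

By (B3) the function $r$ has a bounded Lipschitz constant. Comparing $r(u)$ with its integral over a small ball gives $\min(1,r(u))^{k+2}\le Kb^2e^{|u|}$ for $|u|\le R$. Let $\eta(u)$ denote any quantity of the form $Ke^{K|u|}(r(u)+b)$. Each such quantity tends to zero with $b$, uniformly on $|u|\le R$. We may therefore assume that the finitely many which occur below are at most one.

Define

$$Y_i=\frac{2v_i}{\xi_{\theta+\epsilon e_i}+\xi_\theta},\qquad Z=Y-E_\theta Y,\qquad J=nE_\theta ZZ',\qquad S=\sum_{l=1}^nZ(x_l).$$

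The same bounded ratio is used, for another purpose, by Baraud and Birgé [13]. One has

$$v_i-\xi_\theta Y_i=Q(\xi_\theta,\xi_{\theta+\epsilon e_i})^{1/2},\qquad\xi_\theta^2Y_i^4\le16\,Q(\xi_\theta,\xi_{\theta+\epsilon e_i}).$$

Multiplying the first relation by $\xi_\theta$ and integrating gives $|E_\theta Y_i|\le\frac32\|v_i\|^2\le K/n$. Thus

$$|Z|\le K,\qquad\sqrt n\,\|v_i-\xi_\theta Z_i\|\le Kb,\qquad nE_\theta|Z|^4\le Kb^2.\tag{10}$$

For $|u|=1$, the number $(u'Ju)^{1/2}$ differs from $\sqrt n\,h(\theta+\epsilon u,\theta)$ by at most $r(u)+Kb$. It therefore lies between $\gamma(\theta)/2$ and $\sigma+1$. By Schwarz's inequality, $nE_\theta|Z|^3\le Kb$.

Put $\lambda_u=\xi_\theta\exp(u\cdot Z-u'Ju/n)$ and

$$\Lambda_u=\lambda_u^{\otimes n}=\Xi_\theta\exp(u\cdot S-u'Ju).$$

For $|u|\le R$, Taylor's formula and (10) give

$$\sqrt n\,\|\xi_{\theta+\epsilon u}-\lambda_u\|\le\eta(u),\qquad\big|n\log E_\theta e^{j\,u\cdot Z}-j^2u'Ju/2\big|\le\eta(u)\quad(j=1,2).\tag{11}$$

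In particular $n\big|\|\lambda_u\|^2-1\big|\le\eta(u)$.

We compare the tensor powers after tilting. Let $f=\xi_{\theta+\epsilon u}e^{-u\cdot Z/2}$ and $g=\lambda_ue^{-u\cdot Z/2}$. By (11),

$$\sqrt n\,\|f-g\|\le\eta(u),\qquad\|g\|\ge1/2,\qquad\|g\|^{2n}\le Ke^{-3u'Ju/2}.$$

Moreover

$$\|f\|^2-\|g\|^2=\int(\xi_{\theta+\epsilon u}^2-\lambda_u^2)(e^{-u\cdot Z}-1)+1-\|\lambda_u\|^2,$$

and $\|(\xi_{\theta+\epsilon u}+\lambda_u)(e^{-u\cdot Z}-1)\|\le Ke^{K|u|}/\sqrt n$. Hence $n\big|\|f\|^2-\|g\|^2\big|\le\eta(u)$.

The distance between the $n$-th tensor powers of two nonnegative unit vectors is at most $\sqrt n$ times the distance between the vectors. Therefore

$$\|f^{\otimes n}-g^{\otimes n}\|\le\|g\|^n\Big\{\Big|\frac{\|f\|^n}{\|g\|^n}-1\Big|+2\sqrt n\,\frac{\|f-g\|}{\|g\|}\Big\}\le\|g\|^n\eta(u).$$

The factor $w(u)=[\pi(\theta+\epsilon u)/\pi(\theta)]^{1/2}$ differs from one by at most $\eta(u)$. We conclude that, for $|u|\le R$,

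$$\int\big(w(u)\Xi_{\theta+\epsilon u}-\Lambda_u\big)^2e^{-u\cdot S+u'Ju/2}\,dx\le\eta(u)^2e^{-u'Ju}.\tag{12}$$

Now regard the posterior as a law for $u$, and let $F^R$ be this law conditioned on $|u|\le R$. Let $G=N((2J)^{-1}S,(4J)^{-1})$. Its covariance is nonrandom, and its density is proportional to $\Lambda_u^2$. For every $u$,

$$\int\Lambda_s^2\,ds\ge c\,\Xi_\theta^2\,e^{S'J^{-1}S/2}\ge c\,\Xi_\theta^2\,e^{u\cdot S-u'Ju/2}.$$

Normalization of the two root densities gives

$$H^2(F^R,G)\le4\,\frac{\int_{|u|\le R}(w(u)\Xi_{\theta+\epsilon u}-\Lambda_u)^2du}{\int\Lambda_s^2\,ds}+4G(|u|>R).$$

By (12), the expectation of the first term is at most $K\int_{|u|\le R}\eta(u)^2e^{-u'Ju}du\le Kb^2$. By (11) and the exponential Markov inequality for the coordinates of $S$, the expectation of the second is at most $Ke^{-cR^2}$. Lemma 3 gives the same bound for the expectation of $H^2(F_x,F^R)\le2F_x(|u|>R)$.

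The constant $c$ in these exponents does not depend on $M$. Choosing $cM^2\ge2$, we obtain $E_\theta H^2(F_x,G)\le Kb^2$. ∎

**IV. The rate of convergence and the Fisher information.** We shall use one or the other of two nondegeneracy conditions.

(B4) *For each $\theta\in W$, $\liminf_{t\to\theta}h(t,\theta)/|t-\theta|>0$.*

(B4′) *On each compact subset of $W$, $h(s,t)\ge c|s-t|$ for some $c>0$.*

Condition (B4) holds if the family is differentiable in quadratic mean with nonsingular information, as in (A5) of [1]. Together with (B1) and (B2) it makes $\gamma(\theta)$ positive. Under (B4′), $\gamma$ is bounded away from zero on $U$. Put

$$\beta_n(U)^2=n\sup_{|z|\le n^{-1/2}}\int_U\|\Delta_z\xi_t\|^2dt .$$

**Theorem 1.** *Assume (B1) to (B3), and let $U\Subset V\Subset W$. For all large $n$,*

$$\beta_n(U)\le K\big[D_n(V)+n^{-1/2}\big].$$

*If (B4′) also holds, then*

$$D_n(U)\le K\big[\beta_n(V)+n^{-1/2}\big].$$

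*Proof.* Take a cutoff $\chi$ in $V$ equal to one near $\bar U$. Let $\hat y$ be the Fourier transform in $t$ of $y=\chi\xi$. The operator $\Delta_z$ multiplies $\hat y(\omega)$ by $-4\sin^2(\omega\cdot z/2)$. Hence $\|\Delta_{lz}y\|_*\le l^2\|\Delta_zy\|_*$ for integers $l$. Take $l\ge1+\sigma$ and apply Proposition 1 to $z/l$. This gives the first inequality.

For the second, put

$$B_n=n\int\min(1,|\omega|^4/n^2)\,\|\hat y(\omega)\|^2d\omega .$$

For $\theta\in U$ and large $n$ we may replace $\xi$ by $y$ in the definition of $b_n(\theta)$. The remainder in $r(u)$ has the multiplier

$$e^{i\epsilon u\cdot\omega}-1-\sum_ju_j(e^{i\epsilon\omega_j}-1),$$

whose modulus is at most $K(1+|u|)^2\min(1,\epsilon^2|\omega|^2)$. Apply Plancherel's theorem to this term and inequality (2) to the term containing $Q$. The result is

$$\int_Ub_n(\theta)^2d\theta\le K(B_n+1/n).\tag{13}$$

This step does not use (B4′).

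The average of $\sin^4(\omega\cdot z/2)$ over $|z|\le\epsilon$ is at least $c\min(1,\epsilon^4|\omega|^4)$. Thus $B_n\le Kn\sup_{|z|\le\epsilon}\|\Delta_zy\|_*^2$. By (B3), $\|\Delta_zy_t-\chi(t)\Delta_z\xi_t\|\le K|z|^2$. Hence $B_n\le K[\beta_n(V)^2+1/n]$, and Proposition 2 finishes the proof. ∎

**Corollary.** *Assume (B1) to (B3) and (B4′), and let $0<s\le1$. Then $D_n(U)=O(n^{-s/2})$ for every $U\Subset W$ if and only if $\int_U\|\Delta_z\xi_t\|^2dt=O(|z|^{2+2s})$ for every $U\Subset W$.*

In particular, the classical rate $n^{-1/2}$ holds exactly when $t\mapsto\xi_t$ has locally square integrable weak derivatives of the second order.

For location families Theorem 1 reduces the rate to a one-line calculation. The double exponential density has $\|\Delta_z\xi\|^2\asymp|z|^3$, so $D_n\asymp n^{-1/4}$. A gamma density of shape $a\in(2,4)$ has $\|\Delta_z\xi\|^2\asymp|z|^a$, so $D_n\asymp n^{-(a-2)/4}$.

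Now let $\varrho_n(x)$ be the $L_1$ distance from $F_x$ to the class of all normal laws. Clearly $E_\theta\varrho_n^2\le4d_n(\theta)^2$.

**Theorem 2.** *Assume (B1) to (B4). For Lebesgue almost every $\theta\in W$,*

$$\sum_n\frac{d_n(\theta)^2}{n}<\infty,$$

*and consequently $\sum\varrho_n^2/n<\infty$ almost surely under $\theta$. If (B4′) holds, then $\sum D_n(U)^2/n<\infty$ for every $U\Subset W$.*

*Proof.* Since $\sum_n\min(1,s^2/n^2)\le2s$ for $s\ge0$,

$$\sum_n\frac{B_n}n\le2\int|\omega|^2\|\hat y(\omega)\|^2d\omega .$$

The right side is finite because $y$ is Lipschitz with compact support. By (13), $\sum b_n(\theta)^2/n$, taken over large $n$, is integrable on $U$. Apply Proposition 2 at each $\theta\in U$; under (B4′) its constant is uniform. Finally let $U$ increase to $W$. ∎

By Kronecker's lemma, for almost every $\theta$ and every $\delta>0$, the integers $n$ with $d_n(\theta)>\delta(\log n)^{-1/2}$ form a set of logarithmic density zero.

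Proposition 1 does not assume (B3). It can therefore be used to prove (B3), provided the family has about the same degree of smoothness at all points.

(B5) *There is a $K$ such that $h(s,s+z)\le Kh(t,t+z)$ whenever the four points lie in $W$.*

**Theorem 3.** *Assume (B1), (B2) and (B5), and let $V\Subset W$. Then $\sum D_n(V)^2/n<\infty$ if and only if (B3) holds.*

*Proof.* Suppose first that (B3) holds. Let $W$ have center $t_0$ and radius $3a$. For $0<|z|\le a$ choose an integer $l$ with $a\le l|z|\le2a$. By (B1), (B2) and compactness, $h(t_0,t_0+lz)\ge c$. By (B5) and the triangle inequality, $h(t,t+z)\ge c/(Kl)\ge c'|z|$. Larger $z$ are handled by compactness. So (B4′) holds and Theorem 2 applies.

Conversely, suppose the series converges. Let $\chi$ be a cutoff in $V$ equal to one on some ball, let $y=\chi\xi$, and put

$$A(z)=|z|^2+\int\|y_{t+z}-y_t\|^2dt .$$

The function $A$ is locally bounded and tends to zero with $z$. By (B5), $\rho(z)^2\le K_1A(z)$ for small $z$. The parallelogram law gives

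$$4A(z)-A(2z)=\|\Delta_zy\|_*^2 .$$

Put $N(z)=1/(K_1A(z))$. For small $z\ne0$, Proposition 1 applies to every integer $n$ in $I(z)=(N(z)/2,N(z)]$. It shows that $1-A(2z)/(4A(z))\le K[D_n(V)^2+1/n]$. Averaging with weights $1/n$, we find

$$1-\frac{A(2z)}{4A(z)}\le\delta(z),\qquad\text{where }\ \delta(z)=K\sum_{n\in I(z)}\frac{D_n(V)^2+1/n}{n}.$$

Since the series converges, there is an $a>0$ such that these relations hold, with $\delta(z)\le1/2$, for $0<|z|\le a$. For such $z$ we have $A(2z)\ge2A(z)$.

Let $l$ be the first integer with $2^l|z|>a$. The intervals $I(2^jz)$, $0\le j<l$, are then disjoint. So $\sum_{j<l}\delta(2^jz)$ is bounded independently of $z$, and

$$A(2^lz)\ge4^lA(z)\prod_{j<l}\big(1-\delta(2^jz)\big)\ge c\,4^lA(z).$$

Thus $A(z)\le K|z|^2$, and $\rho(z)\le K|z|$ for small $z$. As $W$ is convex, (B3) follows. ∎

**Corollary.** *Let $f$ be any probability density on $R^k$ and let $p_t(x)=f(x-t)$. Let the prior density be positive and locally Lipschitz on $R^k$, and let $V$ be any ball. Then $\sum D_n(V)^2/n<\infty$ if and only if $f$ has finite Fisher information, that is, $\sqrt f$ has a weak gradient in $L_2$.*

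Here (B1) follows from the continuity of translation in $L_2$, and (B5) is trivial. The empirical distribution functions of the coordinates supply (B2). Condition (B3) is the usual characterization of a square integrable gradient by difference quotients.

*Remark 1.* The covariance must be nonrandom in Theorems 1 and 3. Suppose one observes $(w,\ t+\nu/\sqrt w)$, with $w>0$ ancillary and $\nu$ an independent standard normal variable. A normal prior then gives an exactly normal posterior, even when the information $Ew$ is infinite. The case of constant $w$ shows that the term $n^{-1/2}$ cannot be removed from the first inequality of Theorem 1.

**V. Families with slow convergence.** Take $\Theta=R$, a bounded, positive, locally Lipschitz prior density, and a bounded open interval $W$ containing zero. Let $a_0,a_1,\dots$ be numbers in $[0,1]$. Define $j(n)$ by $4^{j(n)}\le n<4^{j(n)+1}$.

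**Theorem 4.** *In each of the two cases below there is a family of mutually absolutely continuous laws which satisfies (B1) to (B3) and (B4′), is continuously differentiable in quadratic mean, has an exactly normal score, and satisfies*

$$P_\theta\{\varrho_n\ge c\,a_{j(n)}\}\ge1/2\qquad\text{for all }n,\tag{14}$$

*with a constant $c>0$.*

*(a) If $\sum a_j^2<\infty$, one can have (14) for every $\theta\in W$.*

*(b) If $a_j\to0$, one can have (14) for $\theta=0$.*

*Proof.* An observation will be $\phi(t)$ plus a sequence of independent standard normal variables, where $\phi(t)\in\ell_2$. The first coordinate of $\phi(t)$ is $t$. In case (a) the others are

$$a_j2^{-j}\cos2^jt,\qquad a_j2^{-j}\sin2^jt\qquad(j\ge0).$$

In case (b) they are $a_j2^{-j}\psi(2^jt)$. Here $\psi$ is smooth, vanishes outside $[1/4,4]$, and equals the cosine on $[1/2,2]$.

In both cases $\phi$ has a bounded continuous derivative. In case (b) this uses $a_j\to0$ and the bounded overlap of the supports. Also $|\phi(s)-\phi(t)|\ge|s-t|$ and

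$$h^2(s,t)=2-2\exp\big(-|\phi(s)-\phi(t)|^2/8\big).$$

The regularity assertions follow, the tests being based on the first coordinate.

Put $u=\sqrt n(t-\theta)$ and $\Phi(u)=\sqrt n[\phi(t)-\phi(\theta)]$. Under $P_\theta$ the posterior density $f$ of $u$ is proportional to

$$\pi(\theta+u/\sqrt n)\exp\{\langle N,\Phi(u)\rangle-|\Phi(u)|^2/2\},$$

where $N$ is a standard normal sequence. Given the first coordinate $N_0$, the integral of this function has expectation at most $Ke^{N_0^2/2}$. On $[1,2]$ we have $|\langle N,\Phi(u)\rangle|\le\int_0^2|\langle N,\Phi'(s)\rangle|ds$, and this bound has bounded expectation. Hence there is a $c_0>0$, independent of $n$ and of $\theta\in W$, such that $f\ge c_0$ on $[1,2]$ with probability at least $3/4$.

Let $j=j(n)$ and $\omega=2^j/\sqrt n\in(1/2,1]$. We may assume $a_j>0$. On $[1,2]$ one coordinate of $\Phi$ equals $a_j\omega^{-1}\cos\omega u$ plus a constant. In case (a) this is so after a rotation of the $j$-th plane. Let $\nu$ be the corresponding coordinate of $N$.

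Put $\delta=ca_j$ and suppose that (14) fails. Then the event $\{\varrho_n<\delta,\ f\ge c_0\text{ on }[1,2]\}$ has probability at least $1/4$. Replace $\nu$ by an independent copy $\tilde\nu$, and call the new density $\tilde f$. By conditional independence and Jensen's inequality, the event holds for both $f$ and $\tilde f$ with probability at least $1/16$.

When it does, there are normal densities $g,\tilde g$ within $\delta$ of $f,\tilde f$ in $L_1$. The set where $|f-g|>9\delta$ or $|\tilde f-\tilde g|>9\delta$ has measure at most $2/9<1/4$. So for some $u\in[1,5/4]$ it misses all four points $u+i/4$, $0\le i\le3$. If $c$ is small, then at these points

$$|\log(f/\tilde f)-\log(g/\tilde g)|\le K\delta .$$

Take third differences. That of $\log(g/\tilde g)$ vanishes. That of $\log(f/\tilde f)$ has modulus

$$8|\nu-\tilde\nu|\,a_j\,\omega^{-1}\sin^3(\omega/8)\,\sin\big(\omega(u+3/8)\big)\ge c_1a_j|\nu-\tilde\nu| .$$

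Thus $|\nu-\tilde\nu|\le Kc$ with probability at least $1/16$, where $K$ does not depend on $c$. This is false for small $c$. ∎

**Corollary.** *Let $r_n\in(0,1]$ be nonincreasing. There exists a family satisfying (B1) to (B4) for which $\liminf E_\theta\varrho_n/r_n>0$ on a set of $\theta\in W$ of positive measure if and only if $\sum r_n^2/n<\infty$.*

Necessity is Theorem 2. For sufficiency take $a_j=r_{4^j}$ in Theorem 4(a). In dimension $k>1$, adjoin independent normal location coordinates with a product prior; passing to a marginal does not increase $\varrho_n$. Thus $(\log n)^{-s}$ can be such a lower bound when $s>1/2$, and cannot when $s=1/2$.

*Remark 2.* Theorem 2 becomes false if the covariance is fixed at its customary value $(nI)^{-1}$, where $I$ is the Fisher information. In case (a) take $a_j=(j+1)^{-2/3}$, so that $I=1+\sum a_j^2$. By (10), the number $J$ in the proof of Proposition 2 satisfies

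$$4J\le n|\phi(\theta+\epsilon)-\phi(\theta)|^2+Kb_n\le I-\tfrac12\sum_{j\ge j(n)+3}a_j^2+Kb_n .$$

By that proof and the triangle inequality, the root mean square Hellinger distance from the posterior to the normal laws of variance $(nI)^{-1}$ is at least $c(\log n)^{-1/3}-Kb_n(\theta)$. The corresponding series diverges for almost every $\theta\in W$. The information must be measured at the scale $n^{-1/2}$, much as the variance is truncated in [5].
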